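# The sharp order of the switching threshold in Newton's method with exact line searches for quadratic matrix equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Long, Hu and Zhang solve $F(X)=AX^2+BX+C=0$ by Newton's method with exact line searches, replaced by a full Newton step ($m=1$) or Šamanskii step ($m=2$) whenever the residual is below a threshold $\varepsilon_0$. We determine the worst-case order of the largest safe threshold. Suppose that $F$ has a holomorphic inverse branch on the complex ball $\|R\|_F<\rho$, with derivative bounded by $M$, and that $h=\|A\|_2\rho M^2\ge1$. Classical estimates justify a threshold of order $\rho/h$. We prove that every $\varepsilon_0\le\frac15\rho h^{-1/(m+1)}$ gives convergence from the whole image of this branch. The bound is sharp up to a constant factor $K$. For a family of real symmetric $4\times4$ equations with $h\to\infty$, every threshold between $K\rho h^{-1/(m+1)}$ and $\rho$ leads to a non-solvent from an open set of real starting matrices on which exact line searches alone succeed. For these equations every safe threshold requires, in the worst case, a number of line searches of order $h$.

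*MSC:* 65F30; 65H10

*Keywords:* Quadratic matrix equation; Solvent; Newton's method; Exact line search; Šamanskii technique; Lower bound

## 1. Introduction

This paper concerns the quadratic matrix equation

$$F(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n},\tag{1.1}$$

which arises from quadratic eigenvalue problems and quasi-birth–death processes [7,15]. A solution $S$ is called a solvent, and it is simple if the derivative $F'(S)$ is regular, that is, invertible. Newton's method for (1.1) was studied by Davis [4] and by Kratz and Stickel [8]. Higham and Kim [7] added exact line searches, as Benner and Byers [1] had done for Riccati equations. Guo [5] proved monotone convergence of the Newton–Šamanskii method for quasi-birth–death problems.

Long, Hu and Zhang [9] observed that the exact step length tends to 1 near a simple solvent. Whenever $\|F(X_k)\|_F<\varepsilon_0$, their two algorithms omit the search and take a Newton step or a Šamanskii step [12]. They use $\varepsilon_0=0.1$ or $10$, and state that the global convergence properties of the line search are retained. We ask how large $\varepsilon_0$ can be if this is to hold.

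Suppose that $F$ has a holomorphic inverse branch on the complex ball of residuals of radius $\rho$, with derivative bounded by $M$, and put $h=\|A\|_2\rho M^2\ge1$. Exact line searches converge from the whole image of this branch. We call a threshold safe if it preserves this property.

Estimates of Kantorovich type, including the local results in [9], show that thresholds of order $\rho/h$ are safe. This is also the level at which the method of Polyak and Tremba [10] changes from damped to full steps. For a polynomial in one complex variable, Smale [14] showed that Newton's method converges once the residual is below a universal fraction of the smallest modulus of a critical value. Shub and Smale [13] extended this approach to Euler's iterations of higher order. Their arguments use univalent function theory in one variable.

For (1.1) the answer lies strictly between the orders $\rho/h$ and $\rho$. Consider, for small $\beta>0$,

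$$A=I_4,\qquad B=\begin{pmatrix}2\beta&&&\\&-2\beta&&\\&&0&\\&&&0\end{pmatrix},\qquad C=\begin{pmatrix}\beta^2&2&&\\2&\beta^2&&\\&&-1&\\&&&-1\end{pmatrix}.\tag{1.2}$$

This equation has a solvent for which $\rho$ is independent of $\beta$ and $h$ is a constant multiple of $\beta^{-2}$. Table 1.1 lists the orders that we prove.

**Table 1.1.** Orders of safe thresholds

| Step below the threshold | Classical estimate | Sharp worst-case order | Largest safe order for (1.2) |
|---|---|---|---|
| Newton | $\rho h^{-1}$ | $\rho h^{-1/2}$ | $\beta$ |
| Šamanskii, two solves | $\rho h^{-1}$ | $\rho h^{-1/3}$ | $\beta^{2/3}$ |

There are two main results. First, the larger thresholds are safe in every dimension (Theorem 3.1). Second, they cannot be improved by more than a constant factor, even if a null set of real starting matrices is ignored (Theorem 4.1). In particular, for any fixed $\varepsilon_0\in(0,4]$ and small $\beta$, both algorithms of [9] can converge to a non-solvent of (1.2) where the method of [7] succeeds.

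It is known that Newton iterations with line searches can be trapped at singular points [3,11]. Here the point is to reach such a trap by one full step from a residual of the smallest possible order.

Section 2 contains the notation, the algorithm and four lemmas. The safe threshold is obtained in Section 3. Section 4 treats (1.2), and Section 5 concludes. Arithmetic is exact throughout.

## 2. Some notations and lemmas

We write $\|\cdot\|$ for the Frobenius norm and the operator norm it induces, and put $a=\|A\|_2$. For real matrices, $\langle X,Y\rangle=\operatorname{tr}X^TY$. The adjugate of $N$ is $\operatorname{adj}N$, and $\oplus$ denotes a block diagonal sum. We have

$$F(X+E)=F(X)+F'(X)[E]+AE^2,\qquad F'(X)[E]=AEX+(AX+B)E.\tag{2.1}$$

If $A=I$, the eigenvalues of $F'(X)$ are the sums of an eigenvalue of $X$ and an eigenvalue of $X+B$.

**Definition 2.1.** A solvent $S$ is *$(\rho,M)$-regular* if there is a holomorphic map $\Psi$ on $\{R\in\mathbb C^{n\times n}:\|R\|<\rho\}$ such that

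$$\Psi(0)=S,\qquad F(\Psi(R))=R,\qquad\|\Psi'(R)\|\le M.$$

We denote the image of $\Psi$ by $\Omega$ and put $h=a\rho M^2$.

Every simple solvent is $(\rho,M)$-regular for some $\rho$ and $M$. For $X\in\Omega$,

$$\|F'(X)^{-1}\|\le M,\qquad\|X-S\|\le M\|F(X)\|.\tag{2.2}$$

The set $\Omega$ is open and connected. It is also closed in $\{X:\|F(X)\|<\rho\}$, where it is defined by $\Psi(F(X))=X$. Hence $\Omega$ is the connected component of this set that contains $S$.

When $F'(X)$ is regular, define $E_1,E_2,\dots$ by

$$F'(X)[E_1]=-F(X),\qquad F'(X)[E_j]=-A\sum_{i=1}^{j-1}E_iE_{j-i}\quad(j\ge2).\tag{2.3}$$

By (2.1), these are the Taylor coefficients of the unique analytic curve through $X$ with

$$F(X(t))=(1-t)F(X),\qquad X(t)=X+\sum_{j\ge1}t^jE_j.\tag{2.4}$$

The *full step* with $m$ solves is

$$\Phi_m(X)=X+E_1+\dots+E_m.$$

It requires one factorization of $F'(X)$.

**Algorithm 2.1** (*Exact line searches with a switching threshold*).

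- *step 0:* Choose $X_0$, $m\ge1$ and $\varepsilon_0\ge0$. Put $k=0$.
- *step 1:* If $\|F(X_k)\|<\varepsilon_0$, put $X_{k+1}=\Phi_m(X_k)$ and go to step 3.
- *step 2:* Compute $E_1$ at $X_k$. Put $X_{k+1}=X_k+tE_1$, where $t$ is any minimizer of $\|F(X_k+tE_1)\|$ on $[0,2]$.
- *step 3:* Increase $k$ by one and return to step 1.

**Remark 2.1.** We omit the stopping test. For $\varepsilon_0=0$ this is Newton's method with exact line searches. For $m=1$ it is Algorithm 3.2 of [9]. Since $F(X+E_1)=AE_1^2$, for $m=2$ it is Algorithm 3.3 of [9]. For $m\ge3$, $\Phi_m$ is Euler's iteration [13], which differs from Šamanskii's.

**Definition 2.2.** The threshold $\varepsilon_0$ is *safe* if, for every $X_0\in\Omega$, all $F'(X_k)$ are regular and $X_k\to S$.

Part (ii) of the first lemma is the usual estimate for damped Newton steps; see [10].

**Lemma 2.1.** *Let $X\in\Omega$.*

(i) *If $t\in[0,2]$ and $\|F(X+tE_1)\|\le\|F(X)\|$, then $X+tE_1\in\Omega$.*

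(ii) *Let $x=aM^2\|F(X)\|$, and let $x^+$ be the same quantity after an exact line search. Then $x^+\le\min\{x,x^2\}$, and $x^+\le x-\frac14$ if $x\ge\frac12$.*

**Proof.** We have

$$F(X+tE_1)=(1-t)F(X)+t^2AE_1^2.\tag{2.5}$$

Consequently, for $0\le\theta\le1$,

$$F(X+\theta tE_1)=(1-\theta)(1+\theta-\theta t)F(X)+\theta^2F(X+tE_1).$$

The two coefficients are nonnegative and their sum is at most 1. So the residual is below $\rho$ on the whole segment, which proves (i).

By (2.2) and (2.5), $x^+\le(1-t)x+t^2x^2$ for all $t\in[0,1]$. The choices $t=0$, $1$ and $1/(2x)$ give (ii). ∎

**Lemma 2.2.** *Let $X\in\Omega$, $r=\|F(X)\|\le\rho/3$ and $q=r/(\rho-r)$. Then $S=X+\sum_{j\ge1}E_j$, and*

(i) $\|\Phi_m(X)-S\|\le Mrq^m$;

(ii) $\big\|F\big(X+\sum_{j=1}^mt^jE_j\big)\big\|\le r+2aM^2r^2q^{m-1}$ *for $0\le t\le1$.*

**Proof.** We may assume $r>0$. The curve (2.4) is $\Psi((1-t)F(X))$. It is holomorphic for $|t|<1/q$, where its derivative is bounded by $Mr$. Cauchy's estimate gives

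$$\|E_j\|\le Mrq^{j-1}/j.$$

Since $q\le\frac12$, the series converges at $t=1$ to $\Psi(0)=S$. Summing over $j>m$ gives (i).

By (2.1) and (2.3), the residual in (ii) equals

$$(1-t)F(X)+A\sum_{i,j\le m,\ i+j>m}t^{i+j}E_iE_j.$$

Since $\sum_{i+j=k}1/(ij)\le1$, the last term has norm at most $aM^2r^2\sum_{k>m}q^{k-2}$. This proves (ii). ∎

**Lemma 2.3.** *Let $X\in\Omega$ and $\eta=aM\|X-S\|\le\frac1{16}$. Let $\eta^+$ be the same quantity after one step.*

(i) *For an exact line search, $\eta^+\le7\eta^2$.*

(ii) *For a full step with $\|F(X)\|\le\rho/3$, we have $\eta^+\le\frac1{11}(\frac{17}4\eta)^{m+1}\le2\eta^2$.*

**Proof.** Let $\Delta=X-S\ne0$. Expanding $F(X-\Delta)=0$ gives $E_1+\Delta=F'(X)^{-1}[A\Delta^2]$. Hence

$$aM\|E_1+\Delta\|\le\eta^2,\qquad\omega:=aM\|E_1\|\le\tfrac{17}{16}\eta.$$

With $r=\|F(X)\|$ we have $\|AE_1^2\|\le\omega r$. Comparing the minimizer $t$ with the value 1 in (2.5) yields $|1-t|r-4\omega r\le\omega r$. Thus $|1-t|\le5\omega$, and $\eta^+\le\eta^2+5\omega^2\le7\eta^2$.

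For (ii), let $c_1=1$ and $c_j=\sum_{i=1}^{j-1}c_ic_{j-i}$ be the Catalan numbers. They satisfy $c_j\le4^{j-2}$ for $j\ge2$. Induction in (2.3) gives $aM\|E_j\|\le c_j\omega^j$. By Lemma 2.2,

$$\eta^+\le\sum_{j>m}4^{j-2}\omega^j=\frac{(4\omega)^{m+1}}{16(1-4\omega)}.$$

Now use $4\omega\le\frac{17}4\eta\le\frac{17}{64}$. ∎

The last lemma describes a trap for the line search. Let $A=I$, and let $B$, $C$ and $Z$ be real. Suppose that $Z$ has a simple real eigenvalue $\lambda$, and that $Z+B+\lambda'I$ is nonsingular for every other eigenvalue $\lambda'$ of $Z$. The eigenvalue $\lambda$ and its spectral projector $\Pi$ continue analytically to real $X$ near $Z$. Writing $F=F(X)$, define the analytic functions

$$N=X+B+\lambda I,\qquad\delta=\det N,\qquad\sigma=\operatorname{tr}\operatorname{adj}N,\qquad U=-(\operatorname{adj}N)F\,\Pi.\tag{2.6}$$

Near $Z$, the derivative $F'(X)$ is regular exactly when $\delta(X)\ne0$.

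**Lemma 2.4.** *Suppose in addition that, at $Z$,*

$$\delta=0,\qquad(\operatorname{tr}U)\langle F,U\rangle>0,\qquad-1<\frac{\sigma\|F\|^2}{\langle F,U\rangle}<0.\tag{2.7}$$

*Let $\mathcal V$ be a neighbourhood of $Z$. From every real $X$ sufficiently near $Z$ with $\delta(X)\neq0$, Newton's method with exact line searches is well defined, stays in $\mathcal V$ and converges to a point of $\mathcal V$.*

**Proof.** All estimates are uniform for $X$ near $Z$. The Newton correction satisfies $(X+B)E_1+E_1X=-F$. Multiplication by $\Pi$ on the right gives $E_1\Pi=U/\delta$.

Choose a constant $c$ such that $N(Z)+cI$ is nonsingular. The matrix $E'=E_1(I-\Pi)$ solves

$$(X+B)E'+E'(X+c\Pi)=-F(I-\Pi).$$

This Sylvester operator is regular at $Z$, so $E'$ is bounded. Therefore $\delta E_1=U+O(|\delta|)$.

Put $W=\delta^2E_1^2=U^2+O(|\delta|)$. Since $U$ has rank at most one, $U^2=(\operatorname{tr}U)U$. By (2.7), $\langle F,W\rangle$ is bounded below by a positive constant. With $t=s\delta^2$, formula (2.5) gives

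$$\|F(X+tE_1)\|^2=\|F\|^2+2\delta^2\big(s^2\langle F,W\rangle-s\|F\|^2\big)+\delta^4\|s^2W-sF\|^2.$$

The value $s_0=\|F\|^2/(2\langle F,W\rangle)$ is admissible for small $\delta$. Comparing a minimizer $s$ with it, we obtain

$$2\langle F,W\rangle(s-s_0)^2\le\delta^2\|s_0^2W-s_0F\|^2.$$

Hence $s=s_0+O(|\delta|)$, and the next iterate is

$$X^+=X+\frac{\delta\,\|F\|^2}{2(\operatorname{tr}U)\langle F,U\rangle}\,U+O(\delta^2).\tag{2.8}$$

At $Z$ the matrix $\operatorname{adj}N$ has rank at most one, so $(\operatorname{adj}N)U=\sigma U$. The derivative of $\lambda$ in the direction $U$ is $\operatorname{tr}(U\Pi)=\operatorname{tr}U$. Jacobi's formula gives

$$\delta'(Z)[U]=\operatorname{tr}\big((\operatorname{adj}N)(U+(\operatorname{tr}U)I)\big)=2\sigma\operatorname{tr}U.$$

By (2.8), as $X\to Z$ the ratio $\delta(X^+)/\delta(X)$ tends to $1+\sigma\|F\|^2/\langle F,U\rangle$, which lies in $(0,1)$.

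Thus there are constants $\theta<1$ and $c'$, and a closed ball about $Z$ inside $\mathcal V$, on which

$$0<\delta(X^+)/\delta(X)\le\theta,\qquad\|X^+-X\|\le c'|\delta(X)|$$

whenever $\delta(X)\ne0$. If $\|X-Z\|+c'|\delta(X)|/(1-\theta)$ is smaller than the radius, induction shows that all iterates are defined, stay in the ball and form a Cauchy sequence. ∎

## 3. A larger safe threshold

**Theorem 3.1.** *Suppose that $S$ is a $(\rho,M)$-regular solvent of (1.1), that $h=a\rho M^2\ge1$, and that*

$$0\le\varepsilon_0\le\tfrac15\,\rho\,h^{-1/(m+1)}.\tag{3.1}$$

*Then $\varepsilon_0$ is safe. More precisely, for every $X_0\in\Omega$ the iterates of Algorithm 2.1 and the numbers $\eta_k=aM\|X_k-S\|$ satisfy:*

(i) $X_k\in\Omega$ *for all $k$;*

(ii) $\eta_k\le\frac1{16}$ *and* $\eta_{k+1}\le7\eta_k^2$ *for all* $k\ge\lceil4h\rceil$;

(iii) *if $\varepsilon_0>0$, the order of convergence is at least $m+1$.*

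**Proof.** Suppose that a full step is taken at $X_k\in\Omega$. In the notation of Lemma 2.2, condition (3.1) gives $r\le\rho/5$ and

$$\frac r\rho\le q\le\frac54\cdot\frac r\rho\le\frac14h^{-1/(m+1)}.$$

So $hq^{m+1}\le\frac1{16}$. By Lemma 2.2(i),

$$\eta_{k+1}\le aM^2rq^m\le hq^{m+1}\le\tfrac1{16}.\tag{3.2}$$

By Lemma 2.2(ii), $X_k$ and $X_{k+1}$ are joined by a curve on which the residual is at most

$$r+2\rho hq^{m+1}\le\rho/5+\rho/8<\rho.$$

Thus $X_{k+1}\in\Omega$. Line searches preserve $\Omega$ by Lemma 2.1(i), so (i) holds.

By Lemma 2.3, once $\eta_k\le\frac1{16}$, this inequality persists and $\eta_{k+1}\le7\eta_k^2$. If one of the first $\lceil4h\rceil$ steps is a full step, (ii) therefore follows from (3.2).

Otherwise put $x_k=aM^2\|F(X_k)\|$, so that $x_0<h$. By Lemma 2.1(ii), we have $x_k\le\frac12$ after $\lceil4h\rceil-2$ steps and $x_k\le\frac1{16}$ after two more. Since $\eta_k\le x_k$ by (2.2), assertion (ii) follows again.

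In particular $X_k\to S$. If $\varepsilon_0>0$, all steps are eventually full steps, and Lemma 2.3(ii) gives (iii). ∎

**Remark 3.1.** The classical argument places the point at which the switch occurs in a ball of radius comparable to $1/(aM)$ about $S$. The proof above needs only its image under $\Phi_m$ to lie in that ball. The residual may increase during this step.

**Remark 3.2.** The local radius obtained in [9] for the Šamanskii step is smaller than the one quoted there for Newton's method, and Tables 4.6–4.8 of [9] use a smaller threshold for it. In the worst case for large $h$, the Šamanskii step permits the larger threshold, by a factor of order $h^{1/6}$.

## 4. Sharpness results

**Example 4.1.** Consider (1.2), partitioned into $2\times2$ blocks as $B=B_1\oplus0$ and $C=C_1\oplus(-I)$. Put

$$Y(w,v)=\frac1\beta\begin{pmatrix}w-\beta^2&-1-v\\1&\beta^2-w\end{pmatrix},\qquad g=\frac{w^2-1-v}{\beta^2}.$$

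For $Y=Y(w,v)$ and any $2\times2$ matrix $G$, direct multiplication gives

$$Y^2=(g-2w+\beta^2)I,\qquad(Y+B_1)^2=(g+2w+\beta^2)I,\tag{4.1}$$

$$F(Y\oplus G)=\begin{pmatrix}g&-2v\\0&g\end{pmatrix}\oplus(G^2-I).\tag{4.2}$$

Hence $S=Y(1,0)\oplus I$ is a solvent.

**Lemma 4.1.** *There are constants $\rho\in(0,\frac12]$, $M_0\ge\rho^{-1/2}$ and $\beta_0\in(0,1)$ such that $S$ is $(\rho,M_0/\beta)$-regular for $0<\beta<\beta_0$.*

**Proof.** Allow $\beta$ to be complex, and consider the companion matrix

$$\begin{pmatrix}0&I\\R-C&-B\end{pmatrix}.$$

At $(\beta,R)=(0,0)$ its eigenvalues form the two disjoint groups $\{i\sqrt2,-i\sqrt2,1,1\}$ and $\{\sqrt2,-\sqrt2,-1,-1\}$. Near this point, the spectral subspace of the first group has a holomorphic basis $\binom VW$ with $4\times4$ blocks. Wherever $V$ is nonsingular, invariance of the subspace gives $F(WV^{-1})=R$.

Let $\beta=0$, so that $B=0$. The matrix $R-C$ has an eigenvalue $\nu^2$ near $-2$, with eigenvector $x$. Both vectors $\binom x{\pm\nu x}$ lie in the subspace, and so does $\binom0x$. Thus $\det V(0,R)=0$ for all small $R$. It follows that $\det V=\beta D(\beta,R)$ with $D$ holomorphic.

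Now let $R=0$ and $\nu=i\sqrt{2-\beta^2}$. For $\beta\ne0$ we have $SV_0=V_0\Lambda$, where

$$V_0=\begin{pmatrix}1-\beta^2+\beta\nu&1-\beta^2-\beta\nu\\1&1\end{pmatrix}\oplus I,\qquad\Lambda=\operatorname{diag}(\nu,-\nu,1,1).$$

The columns of $\binom{V_0}{V_0\Lambda}$ form another holomorphic basis of the subspace, also at $\beta=0$. Since $\det V_0=2\beta\nu$, we conclude that $D(0,0)\ne0$.

Therefore $\beta WV^{-1}=W(\operatorname{adj}V)/D$ extends holomorphically to a neighbourhood of $(0,0)$. Its derivative with respect to $R$ is bounded on a smaller product neighbourhood. The map $\Psi=WV^{-1}$ satisfies $\Psi(0)=S$ and has the required properties, after enlarging $M_0$ if necessary. ∎

We fix these constants and assume $0<\beta<\beta_0$. Then

$$h=\rho M_0^2\beta^{-2}\ge1.$$

Write $Y_v=Y(\sqrt{1+v},v)$ for $v\ge0$. By (4.2), $\|F(Y_v\oplus I)\|=2v$. These matrices form a curve starting at $S$, so they lie in $\Omega$ for $2v<\rho$.

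Recall that $\sqrt{1-z}=1-\sum_{j\ge1}b_jz^j$, where $b_j=2c_j4^{-j}\ge2\cdot4^{-j}$. Define

$$\varphi(x)=x\Big(1-\sum_{j=1}^mb_j(1-x^{-2})^j\Big).$$

For $x\ge1$,

$$\varphi(x)-1=x\sum_{j>m}b_j(1-x^{-2})^j\ge2\Big(\frac{1-x^{-2}}4\Big)^{m+1}.\tag{4.3}$$

In particular, $\varphi$ maps $[1,\infty)$ onto itself, and $\varphi'>0$ on $(1,\infty)$.

Let $\mathcal O$ be the space of real $4\times4$ matrices with zero diagonal blocks. Conjugation by $I\oplus(-I)$ fixes $B$ and $C$, so it commutes with $\Phi_m$. Hence the derivative of $\Phi_m$ at a real block diagonal point of $\Omega$ maps $\mathcal O$ into itself.

**Lemma 4.2.** (i) *If $0\le2v<\rho$ and $G$ is sufficiently near $I$, then*

$$\Phi_m(Y_v\oplus G)=Y\big(\varphi(\sqrt{1+v}),0\big)\oplus\varphi(G).$$

(ii) *Fix $m$. For all sufficiently small $\beta>0$ and $v>0$, the derivative of $\Phi_m$ at $Y_v\oplus I$ is invertible on $\mathcal O$.*

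**Proof.** Put $u=(1-t)v$. By (4.2), the curve (2.4) through $Y_v\oplus G$ is

$$Y_u\oplus G\big(I-t(I-G^{-2})\big)^{1/2}.$$

Since $Y(w,v)$ is affine in $(w,v)$, truncating the Taylor series and putting $t=1$ gives (i).

For (ii), add a lower off-diagonal block $L$ to $Y_v\oplus I$. The curve (2.4) keeps its diagonal blocks, and its lower block is

$$(1-t)L(Y_v+I)(Y_u+I)^{-1}.$$

If instead we add an upper block $H$, the upper block of the curve is

$$(1-t)(Y_u+B_1+I)^{-1}(Y_v+B_1+I)H.$$

The first $m+1$ Taylor coefficients of a function $(1-t)f(t)$ sum to the coefficient of $t^m$ in $f$. As $v\ne0$, it suffices to show that the $m$th derivatives in $u$ of the two inverses are nonsingular at $u=v$.

With $w=\sqrt{1+u}$, formula (4.1) gives

$$(Y_u+I)^{-1}=\frac{I-Y_u}{1+2w-\beta^2},\qquad(Y_u+B_1+I)^{-1}=\frac{I-Y_u-B_1}{1-2w-\beta^2}.$$

After multiplication by $-\beta$, both are analytic near $(\beta,u)=(0,0)$. At $\beta=0$ they become

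$$f\begin{pmatrix}w&-w^2\\1&-w\end{pmatrix},\qquad f=\frac1{1+cw},\quad c=\pm2.$$

We have $wf=(1-f)/c$ and $w^2f=w/c-(1-f)/c^2$. So the $m$th derivative of this matrix has determinant $f^{(m)}w^{(m)}/c$.

This determinant is nonzero at $u=0$. Indeed, $w=1-\sum b_j(-u)^j$ with all $b_j>0$, and consequently every coefficient of $1/(2w\pm1)$ in powers of $-u$ is positive. Continuity in $(\beta,u)$ completes the proof. ∎

**Theorem 4.1.** *Apply Algorithm 2.1 to (1.2), with $0<\beta<\beta_0$, and suppose that*

$$\varepsilon_*:=11\beta^{2/(m+1)}\le\rho.$$

(i) *No threshold $\varepsilon_0\ge\varepsilon_*$ is safe.*

(ii) *If $\beta$ is sufficiently small, depending on $m$, there is a nonempty open subset of $\mathbb R^{4\times4}$, contained in $\Omega$, with the following property. For every $X_0$ in it and every $\varepsilon_0\in[\varepsilon_*,4]$, the iterates are well defined and converge to a matrix $X_\infty$ with $\|F(X_\infty)\|>4$. With $\varepsilon_0=0$ they converge to $S$.*

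*Moreover, $\varepsilon_*\le K\rho h^{-1/(m+1)}$ with the absolute constant $K=11M_0^2$.*

**Proof.** The last assertion follows from $\beta^2=\rho M_0^2/h$ and $\rho M_0^2\ge1$.

For $1\le\mu\le\sqrt2$, define $w$ and $v>0$ by

$$w=\beta^2+\sqrt{1+\beta^2\mu^2},\qquad\varphi(\sqrt{1+v})=w.$$

Both depend continuously on $\mu$. Since $w-1\le2\beta^2$, inequality (4.3) gives $v/(1+v)\le4\beta^{2/(m+1)}<\frac15$. Hence

$$v\le5\beta^{2/(m+1)},\qquad\|F(Y_v\oplus I)\|=2v<\varepsilon_*.$$

For $Y=Y(w,0)$, formula (4.1) gives

$$Y^2=\mu^2I,\qquad(Y+B_1)^2=(\mu^2+4w)I,\qquad g=\mu^2+2w-\beta^2>3.\tag{4.4}$$

Both $Y$ and $Y+B_1$ have trace zero.

Take $\mu=1$ and $X_0=Y_v\oplus I\in\Omega$. If $\varepsilon_0\ge\varepsilon_*$, the first step is a full step and gives $X_1=Y\oplus I$. Then $X_1$ has the eigenvalue $-1$ and $X_1+B$ has the eigenvalue $1$. So $F'(X_1)$ is singular, which proves (i).

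For (ii), we perturb this starting matrix until its image satisfies (2.7).

*Step 1. A Jordan block.* Fix $\beta$ so small that Lemma 4.2(ii) applies to the starting matrix just used. For $\gamma>1$ put

$$G=\begin{pmatrix}\gamma&\gamma-1\\0&\gamma\end{pmatrix},\qquad J=\varphi(G)=\begin{pmatrix}\mu&\kappa\\0&\mu\end{pmatrix},$$

where $\mu=\varphi(\gamma)$ and $\kappa=(\gamma-1)\varphi'(\gamma)\ne0$. Let $w$, $v$ and $Y$ correspond to this $\mu$, and put $X^0=Y_v\oplus G$. By continuity we can fix $\gamma$ so near 1 that $\mu\le\sqrt2$, $X^0\in\Omega$, $\|F(X^0)\|<\varepsilon_*$, and $\Phi_m'(X^0)$ is invertible on $\mathcal O$.

The image $Z^0=\Phi_m(X^0)=Y\oplus J$ has eigenvalues $-\mu,\mu,\mu,\mu$. Those of $Z^0+B$ are $\pm\sqrt{\mu^2+4w},\mu,\mu$. Thus the assumptions preceding (2.6) hold at and near $Z^0$, with $\lambda(Z^0)=-\mu$. Also $\|F(Z^0)\|\ge\sqrt2\,g>4$. We put $N_1=Y+B_1-\mu I$, so that

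$$\det N_1=-4w,\qquad\operatorname{tr}N_1=-2\mu.$$

*Step 2. Prescribing $\delta$ and $\sigma$.* The eigenvalues of the Fréchet derivative of a matrix function are the divided differences of the function at the eigenvalues of the matrix [6, Theorem 3.9]. For $\varphi$ at $G$ they all equal $\varphi'(\gamma)\neq0$. Hence, for small $s=(s_1,s_2)$, there is a real analytic $G(s)$ with $G(0)=G$ and

$$\varphi(G(s))=J+\begin{pmatrix}0&0\\s_1&s_2\end{pmatrix}.$$

Let $H$ and $L$ be real $2\times2$ matrices, to be chosen in Step 3. There is a $T\in\mathcal O$ such that

$$\Phi_m'(X^0)[T]=\begin{pmatrix}0&H\\L&0\end{pmatrix}.$$

Consider the starting matrices $X(\tau,s)=(Y_v\oplus G(s))+\tau T$, and evaluate $\delta$ and $\sigma$ at their images under $\Phi_m$. Conjugation by $I\oplus(-I)$ shows that both are even in $\tau$. At $\tau=0$,

$$\delta=4w\kappa s_1,\qquad\sigma=2\mu\kappa s_1-4ws_2.\tag{4.5}$$

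By the implicit function theorem there is an analytic $s=s(\tau,\epsilon)$, with $s(0,0)=0$, for which $\delta=0$ and $\sigma=\epsilon$. Denote the corresponding image by $Z(\tau,\epsilon)$. Evenness gives $s(\tau,0)=O(\tau^2)$, so

$$Z(\tau,0)=\begin{pmatrix}Y&\tau H\\\tau L&J\end{pmatrix}+O(\tau^2),\qquad\lambda=-\mu+O(\tau^2).$$

*Step 3. The sign condition.* We work at $Z=Z(\tau,0)$ for small $\tau$. The matrix $N$ has rank 3. Let $Np=0$ and $\ell^TN=0$, so that $\operatorname{adj}N=c\,p\ell^T$ with $c\ne0$. Write $\Pi=xy^T$. Then $U=-c(\ell^TFx)\,py^T$, and

$$(\operatorname{tr}U)\langle F,U\rangle=c^2(\ell^TFx)^2\,(y^Tp)\,(p^TFy).\tag{4.6}$$

Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Choose $x_1,y_1$ with $Yx_1=-\mu x_1$, $Y^Ty_1=-\mu y_1$ and $y_1^Tx_1=1$. With suitable normalizations and up to $O(\tau^2)$,

$$p=\binom{-\tau N_1^{-1}He_1}{e_1},\qquad\ell^T=\big(-\tau e_2^TLN_1^{-1},\ e_2^T\big),$$

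$$x=\binom{x_1}{-\tau(J+\mu I)^{-1}Lx_1},\qquad y^T=\big(y_1^T,\ -\tau y_1^TH(J+\mu I)^{-1}\big).$$

Each of the three expressions in parentheses on the right of (4.6) vanishes at $\tau=0$. We choose $H$ and $L$ to make their derivatives positive.

First,

$$y^Tp=-\frac{\tau}{2\mu}\,y_1^T(Y+B_1+\mu I)N_1^{-1}He_1+O(\tau^2).$$

The matrix $Y+B_1+\mu I$ is nonsingular by (4.4). We choose $H$ so that the coefficient of $\tau$ is positive.

Second, $F=(Z+B)Z+C$ gives $\ell^TFx=\ell^T(C-\lambda^2I)x$. Hence

$$\ell^TFx=-\tau e_2^TLN_1^{-1}z+O(\tau^2),\qquad z=(C_1-\mu^2I)x_1-\frac{1+\mu^2}{2\mu}N_1x_1.$$

We have $N_1x_1=(B_1-2\mu I)x_1$, and (4.2) gives $(\mu^2I-\mu B_1+C_1)x_1=gx_1$. Therefore

$$z=(g+1-\mu^2)x_1+\frac{\mu^2-1}{2\mu}B_1x_1.$$

The first term has norm greater than $2\|x_1\|$, and the second has norm at most $\beta\|x_1\|$. So $z\ne0$, and we choose the second row of $L$ to make the coefficient of $\tau$ positive.

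Third, the lower off-diagonal block of $F$ is $\tau(LY+JL)+O(\tau^2)$. The first row of $L$ enters the coefficient of $\tau$ in $p^TFy$ only through the term

$$e_1^TL(Y+\mu I)y_1=e_1^TL(Y-Y^T)y_1.$$

Since $Y-Y^T$ is nonsingular, this row can be chosen to make that coefficient positive as well. It does not affect the first two coefficients.

*Step 4. The open set.* Fix a small $\tau>0$, so that (4.6) is positive at $Z(\tau,0)$. Then take $\epsilon\ne0$ sufficiently small, with sign opposite to that of $\langle F,U\rangle$. The matrix $Z=Z(\tau,\epsilon)$ satisfies all of (2.7), and $\|F(Z)\|>4$. It is the image of a real matrix $X^*\in\Omega$ with $\|F(X^*)\|<\varepsilon_*$.

By (4.5), the derivative of $\delta\circ\Phi_m$ with respect to $s_1$ is nonzero at $X^*$. So the real matrices $X_0$ in a small neighbourhood of $X^*$ with $\delta(\Phi_m(X_0))\ne0$ form a nonempty open set.

From such an $X_0$, the first step is a full step because $\|F(X_0)\|<\varepsilon_*\le\varepsilon_0$. Apply Lemma 2.4 to $X_1$ with $\mathcal V=\{X:\|F(X)\|>4\}$. Since $\varepsilon_0\le4$, all later steps are exact line searches, and they converge to a point of $\mathcal V$. Convergence to $S$ for $\varepsilon_0=0$ follows from Theorem 3.1. ∎

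**Remark 4.1.** For small $\beta$, part (ii) includes the value $\varepsilon_0=0.1$ used in [9]. Multiplying $A$, $B$, $C$ and $\varepsilon_0$ by the same positive number does not change the iterates. Hence no fixed positive threshold is safe for all equations.

**Remark 4.2.** The singular point in part (i) is within $3\beta$ of $S$, whereas $\|(Y_v\oplus I)-S\|\ge v/\beta$. Thus a ball about $S$ on which $F'$ is regular can contain $\{X\in\Omega:\|F(X)\|<\varepsilon_0\}$ only if $\varepsilon_0=O(\beta^2)$. Theorem 3.1 therefore cannot be obtained by enlarging the ball of local convergence.

**Remark 4.3.** By Theorem 3.1, the threshold $\rho/10$ is safe when $m+1\ge\log_2h$. By Theorem 4.1(i), it is safe for (1.2) only if $m+1>2\log(1/\beta)/\log(110/\rho)$. So the number of solves per full step needed for this threshold has worst-case order $\log h$.

It remains to see whether a safe threshold can shorten the line search phase. Slow progress of Newton-type methods in narrow curved valleys is familiar; see [2] for experiments. For (1.2), it shows that the count in Theorem 3.1(ii) has the right order.

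**Theorem 4.2.** *Apply Algorithm 2.1 to (1.2), with $0<\beta<\beta_0$, any $m$ and $\varepsilon_0\le\rho/4$. Let $X_0=Y_{v_0}\oplus I$, where $v_0=\rho/4$. Then*

$$\|F(X_k)\|>\frac\rho4\qquad\text{for all }k<\frac{\rho}{864\beta^2}=\frac{h}{864M_0^2}.$$

**Proof.** At a point $Y(w,v)\oplus I\in\Omega$ with $w\ne0$, formula (4.2) shows that the Newton correction changes $w$ by $-(w^2-1)/(2w)$ and $v$ by $-v$. A line search step therefore preserves this form, with

$$v_{k+1}=(1-t_k)v_k,\qquad g_{k+1}=(1-t_k)g_k+d_k,\qquad d_k=\frac{t_k^2(w_k^2-1)^2}{4\beta^2w_k^2}.$$

Here $g_0=0$ and $\|F(X_k)\|^2=2g_k^2+4v_k^2$.

As long as $v_0,\dots,v_k>v_0/2$, the residuals exceed $\rho/4$, so the steps are line searches. Moreover $t_0,\dots,t_{k-1}<1$, which gives $g_k\ge0$ and $w_k^2\ge1+v_k$. Let $k_*$ be the first index with $v_{k_*}\le v_0/2$. If there is none, the assertion holds.

For $k<k_*$,

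$$d_k\ge\frac{t_k^2v_k^2}{4\beta^2(1+v_k)}\ge\frac{(v_k-v_{k+1})^2}{9\beta^2}.$$

The Cauchy–Schwarz inequality gives

$$\sum_{k<k_*}d_k\ge\frac{v_0^2}{36\beta^2k_*}.\tag{4.7}$$

The residual does not increase during these steps, so $|g_k|\le\sqrt2\,v_0$ for $k\le k_*$. Solving the recurrence for $g_k$, we find

$$g_{k_*-1}=\sum_{k<k_*-1}\frac{v_{k_*-1}}{v_{k+1}}\,d_k\ge\frac12\sum_{k<k_*-1}d_k.$$

Also $d_{k_*-1}\le|g_{k_*}|+|g_{k_*-1}|$. Hence $\sum_{k<k_*}d_k\le4\sqrt2\,v_0<6v_0$. Comparison with (4.7) gives $k_*\ge v_0/(216\beta^2)$, as required. ∎

For fixed $m$ and small $\beta$, every safe threshold is below $\rho/4$ by Theorem 4.1(i). Theorem 4.2 therefore applies to all of them.

## 5. Conclusions

For a $(\rho,M)$-regular solvent with $h=\|A\|_2\rho M^2\ge1$, the line search can be replaced by Newton steps at residuals of order $\rho h^{-1/2}$, and by Šamanskii steps with two solves at residuals of order $\rho h^{-1/3}$. Both orders exceed the classical $\rho/h$, and both are best possible as $h\to\infty$, already for real symmetric $4\times4$ coefficients. Beyond them, the switch of [9] can destroy the convergence of exact line searches on an open set of real starting matrices. Within them, the worst-case number of steps before the local phase remains of order $h$.

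These are worst-case statements. The open sets constructed here may be very small, and the constants are not optimized. The numbers $\rho$ and $M$ are usually not known in advance.
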